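# Sharp Bounds on the Conservatism of Integral Quadratic Constraints for a Class of Dispersive PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral Quadratic Constraints (IQCs) with infinite-dimensional channels give sufficient conditions for robust stability of Partial Differential Equations (PDEs). Little is known about what the failure of such a condition implies. We answer this question for systems $x_t=\mathcal Dx+Ax+B\delta(s,t)Cx$, where $A,B,C$ are constant matrices, $A$ is Hurwitz, $\delta$ is an unknown diagonal gain, and one conservative dispersive operator $\mathcal D$ acts on every component. Examples are linear Korteweg–de Vries systems with any conservative boundary conditions and Schrödinger systems on any bounded domain with Dirichlet conditions. We prove that the true stability margin exceeds the margin certified by constant diagonal multipliers by a factor of at most $\pi/2$ for real signals and gains, and at most $4/\pi$ for complex signals and gains. These constants are optimal, and they do not depend on the number of states or channels. For Schrödinger systems on $\mathbb R^d$, $d\ge2$, the factor $4/\pi$ holds even for gains that are constant in time. If dispersion is replaced by transport or diffusion, no finite factor exists for real gains.

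## I. Introduction

Since the work of Lur'e, Popov and Yakubovich, robust stability has been verified by replacing an uncertain element with quadratic inequalities that it satisfies. The IQC framework [2] made this method systematic. Talitckii, Seiler and Peet [1] extended it to subsystems that exchange spatially distributed signals, and bounds on performance and on the structured singular value followed in [3]. These results are sufficient conditions. When a test fails, the user cannot tell whether the PDE is close to instability or whether a richer multiplier would succeed.

For Ordinary Differential Equations (ODEs), the answer depends on the uncertainty. The circle criterion with diagonal multipliers is necessary when the uncertainty may have arbitrary time-varying dynamics [4], [5]. For memoryless gains, Megretski [6] asked whether it is necessary up to a constant factor, and Rump [7] showed that in the matrix form of that question the factor grows with the dimension. The gap between the structured singular value and its convex upper bound is also unbounded [8]. The Zames–Falb test becomes exact after a lifting to vector-valued nonlinearities [9], but it is not exact for the original loop [10].

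The closest positive results are the matrix cube theorems of Ben-Tal and Nemirovski [11] and of Ben-Tal, Nemirovski and Roos [12]. They show that the multiplier test is within a factor $\pi/2$ (real case) or $4/\pi$ (complex case) of *quadratic* stability. These are the constants of the little Grothendieck inequality [13]. However, quadratic stability can itself be arbitrarily far from stability.

In this paper we show that dispersion makes the same constants valid for the *true* stability margin, and that they are optimal. We assume that the components share one conservative dispersive operator and are coupled through constant matrices and pointwise gains. For this class, no multiplier or storage function, finite- or infinite-dimensional, can improve on the simplest test of [1] by more than these factors.

The proof has three steps. First, duality converts failure of the test into a growing matrix-valued trajectory. Second, we encode the columns of this trajectory in independent high-frequency Gaussian waves, and choose a pointwise gain whose linear part in these waves is the required feedback. Third, we show that dispersion suppresses the response to the nonlinear remainder.

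The first step follows Rantzer's proof of the KYP lemma [14]. The second combines the Gaussian estimate behind [11]–[13] with statistical linearization [15] and random waves [16]. The third is the main new estimate. It uses the Halász–Montgomery large-values argument [17] and, as in [18], needs dispersion only on very short time intervals.

We then treat time-invariant nonlinearities, time-invariant parameters and robust performance, and close with two examples.

## II. Notation and Signal Spaces

*Notation.* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L_2$ or operator norm, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Inner products are linear in the first argument. The $i$th row of a matrix $W$ is $W_i$. The letter $c$ denotes constants that may change from line to line.

A *standard Gaussian* vector $\xi\in\mathbb F^N$ has mean zero and $\mathbb E\xi\xi^*=I$, and is circularly symmetric if $\mathbb F=\mathbb C$. We set
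$$
\kappa:=(\mathbb E|\xi_1|)^{-2}=\begin{cases}\pi/2,&\mathbb F=\mathbb R,\\ 4/\pi,&\mathbb F=\mathbb C.\end{cases}
$$

*Operators.* Let $\Omega\subset\mathbb R^d$ be open, and let $\mathcal D$ be skew-adjoint on $L_2(\Omega;\mathbb F)$. Then $U(t):=e^{t\mathcal D}$ is unitary, and $H:=-i\mathcal D$ is self-adjoint on $L_2(\Omega;\mathbb C)$. These operators act on vector-valued functions componentwise.

**Definition 1.** The operator $\mathcal D$ is *dispersive* if $\Omega$ is bounded and the following hold.

1. The domain of $H$ contains $C_c^\infty(\Omega)$. On that space, $H$ equals $p(-i\nabla)$ plus lower-order terms with smooth coefficients, where $p$ is a real homogeneous polynomial of degree $q\ge2$ with $p(k)\neq0$ for $k\ne0$.
2. $H$ has compact resolvent, and its eigenvalues $h_j$ obey Weyl's law: for all $f\in C_c(\mathbb R)$,
$$
\lim_{\varepsilon\to0}\ (2\pi\varepsilon)^d\sum_jf(\varepsilon^qh_j)=|\Omega|\int_{\mathbb R^d}f(p(k))\,dk. \tag{1}
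$$

On a bounded interval, every skew-adjoint realization of a constant-coefficient differential operator of order $q\ge2$ is dispersive. Indeed, for periodic boundary conditions the left side of (1) is a Riemann sum, and a change of boundary conditions alters the number of eigenvalues in any interval by at most $q$. This includes the real operator $-\partial_s^3-\partial_s$.

The operator $i\nabla^2$ is dispersive with Dirichlet conditions on any bounded open set, and with Neumann conditions on any bounded Lipschitz domain [19].

## III. Feedback Interconnections with Dispersive Dynamics

Let $A\in\mathbb F^{n\times n}$ be Hurwitz, and let $B,C,B_1,C_1$ be constant matrices over $\mathbb F$. We consider
$$
x_t=\mathcal Dx+Ax+Bw+B_1u,\qquad v=Cx,\qquad w=\delta(s,t)\,v, \tag{2}
$$
with performance input $u$ and performance output $C_1x$. A *gain of size $r$* is a measurable function $\delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$ with $\delta_i(s,t)\in\mathbb F$ and $|\delta_i|\le r$.

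System (2) is a bounded perturbation of a unitary group, so it has unique mild solutions forward and backward in time. For $u=0$, its evolution operator $\Phi_\delta(t):x(0)\mapsto x(t)$ satisfies
$$
\|\Phi_\delta(t)^{\pm1}\|\le e^{c_0t},\qquad c_0:=\|A\|+r\|B\|\|C\|. \tag{3}
$$

### A. Integral Quadratic Constraints

A gain of size $\rho$ satisfies $\rho^2|v_i|^2-|w_i|^2\ge0$ pointwise, and hence satisfies the corresponding hard IQCs. We say that *the test is feasible at $(\rho,\gamma)$* if there are $P=P^*>0$ and $\lambda_i>0$ such that
$$
2\operatorname{Re}x^*P(Ax+Bw+B_1u)+\sum_{i=1}^m\lambda_i\big(\rho^2|C_ix|^2-|w_i|^2\big)+|C_1^{\rm p}x|^2-\gamma^2|u|^2<0 \tag{4}
$$
for all vectors $(x,w,u)\ne0$. Here $\gamma>0$, $C_i$ is the $i$th row of $C$, and from now on the performance output matrix is written $C_1^{\rm p}$ to distinguish it from the first row of $C$.

Condition (4) is a linear matrix inequality. In the terms of [1], it corresponds to $\Psi=I$, the sector multiplier of [1, Lemma 13] with a constant weight on each channel, and a constant storage operator.

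**Lemma 2.** *Let $\mathcal D$ be any skew-adjoint operator. If the test is feasible at $(\rho,\gamma)$, then (2) is exponentially stable, uniformly over gains of size $\rho$, and its $L_2$-gain from $u$ to $C_1^{\rm p}x$ is at most $\gamma$.*

*Proof.* Since $U(t)$ is unitary and commutes with constant matrices,
$$
\tfrac d{dt}\langle Px,x\rangle=2\operatorname{Re}\langle P(Ax+Bw+B_1u),x\rangle .
$$
By (4), this is at most $-c\|x\|^2-\|C_1^{\rm p}x\|^2+\gamma^2\|u\|^2$ for some $c>0$. Both claims follow by integration. ∎

### B. Problem formulation

For questions of stability we take $B_1=0$ and $C_1^{\rm p}=0$. Then $\gamma$ plays no role, and (4) is the multivariable circle criterion. It is feasible exactly for $\rho$ in an interval $[0,\rho_*)$, where $\rho_*\in(0,\infty]$ is the *certified margin*.

The *true margin* $r_*$ is the supremum of those $r$ such that, for every gain of size $r$, all solutions of (2) decay exponentially. Lemma 2 gives $\rho_*\le r_*$. Our problem is to find the largest possible value of $r_*/\rho_*$.

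## IV. The Main Theorem

**Theorem 3.** *Let $\mathcal D$ be dispersive and $A$ Hurwitz.*

1. *For every $r>\kappa\rho_*$ there are a smooth gain of size $r$ and a solution of (2), with $u=0$, such that $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|>0$. Hence*
$$
\rho_*\le r_*\le\kappa\rho_* .
$$
2. *For each such $\mathcal D$, the supremum of $r_*/\rho_*$ over all $n,m,A,B,C$ with $\rho_*<\infty$ equals $\kappa$.*
3. *If $\mathbb F=\mathbb C$, the matrices $A,B,C$ are real and $r>2\rho_*$, then the gain in 1) can be chosen real.*

The proof uses two results. The first describes the obstruction to feasibility.

**Lemma 4.** *If the test is infeasible at $(\rho,\gamma)$, then there are matrices $X\ne0$, $W$, $Y$ and $J=-J^*$ over $\mathbb F$ such that*
$$
AX+BW+B_1Y=XJ,\qquad |W_i|\le\rho|(CX)_i|\ \text{ for all }i,\qquad |C_1^{\rm p}X|\ge\gamma|Y| .
$$

*Proof.* Multiply the last two terms of (4) by $\lambda_0\ge0$, and let $P=P^*$ and $\lambda_1,\dots,\lambda_m\in\mathbb R$ be arbitrary. The resulting forms make up a convex cone.

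This cone contains no negative definite form. Otherwise we could perturb and rescale to obtain $\lambda_0=1$. Restricting to $x=0$, $u=0$ would give $\lambda_i>0$. Restricting to $w=0$, $u=0$ would give $A^*P+PA<0$ and so $P>0$. The test would then be feasible.

By separation, some nonzero $Z\ge0$ has nonnegative trace pairing with the whole cone. Factor
$$
Z=\begin{bmatrix}X\\W\\Y\end{bmatrix}\begin{bmatrix}X\\W\\Y\end{bmatrix}^*,\qquad\text{and put } S:=AX+BW+B_1Y .
$$
Varying $P$, $\lambda_i$ and $\lambda_0$ yields
$$
SX^*+XS^*=0,\qquad |W_i|=\rho|(CX)_i|,\qquad |C_1^{\rm p}X|\ge\gamma|Y| .
$$
In particular $X\neq0$, since $X=0$ would force $Z=0$.

Let $X^+$ be the pseudoinverse, and multiply $W$ and $Y$ on the right by the orthogonal projection $X^+X$. This preserves $SX^*$ and does not increase $|W_i|$ or $|Y|$. Now $S=SX^*(X^+)^*=-XS^*(X^+)^*$, so the range of $S$ lies in that of $X$. The matrix $J:=X^+S=X^+(SX^*)(X^+)^*$ is therefore skew-adjoint and satisfies $XJ=S$. ∎

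The second result says that the PDE can follow such a matrix-valued trajectory once the gain is enlarged by $\kappa$. It is proved in Section V.

**Proposition 5.** *Let $\mathcal D$ be dispersive, $\alpha\ge0$, $T>0$ and $r>\kappa\rho$. Suppose that $X,W,Y$ have $N$ columns, $J=-J^*$, and*
$$
AX+BW+B_1Y=X(\alpha I+J),\qquad |W_i|\le\rho|(CX)_i|\ \text{ for all }i. \tag{5}
$$
*Then, for small $\varepsilon>0$, there are a random gain $\delta$ of size $r$ and a random field $\xi(s,t)\in\mathbb F^N$ with the following properties as $\varepsilon\to0$.*

1. *$\mathbb E\,\xi(s,t)\xi(s,t)^*=\sigma(s)^2I$, where $\sigma\to1$ in $L_2(\Omega)$.*
2. *The solution of (2) with $x(0)=X\xi(0)$ and $u=e^{\alpha t}Y\xi$ satisfies*
$$
\sup_{0\le t\le T}\mathbb E\|x(t)-e^{\alpha t}X\xi(t)\|^2\to0 .
$$

*If $\mathbb F=\mathbb C$, the matrices $W$ and $CX$ are real and $r>2\rho$, then $\delta$ can be chosen real.*

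*Proof of Theorem 3.* **A growing certificate.** Fix $\rho$ with $\rho_*<\rho<r/\kappa$. The test is infeasible at $\rho_*$, so Lemma 4 gives $X_0\ne0$, $W$ and $J$, with $Y=0$.

For $\alpha\ge0$, the spectra of $A$ and $\alpha I+J$ are disjoint. Thus $AX+BW=X(\alpha I+J)$ has a unique solution $X_\alpha$, which is continuous in $\alpha$. If $W_i\ne0$, then $|W_i|<\rho|(CX_0)_i|$. Hence (5) holds with $Y=0$ and $X=X_\alpha\ne0$ for some $\alpha>0$.

**Growth on a finite horizon.** Proposition 5 gives
$$
\mathbb E\|x(0)\|^2\to|\Omega||X|^2,\qquad \mathbb E\|x(T)\|^2\to e^{2\alpha T}|\Omega||X|^2 .
$$
For every $T$, some realization therefore has $\|\Phi_\delta(T)\|>\frac12e^{\alpha T}$.

This gain is an almost-everywhere limit of gains of size $r$ with entries in $C_c^\infty(\Omega\times(0,T))$. The corresponding solutions converge, by dominated convergence and Gronwall's inequality. So we may take $\delta$ smooth and compactly supported.

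**A single destabilizing gain.** Put $t_1=0$, $T_j=j(t_j+1)$ and $t_{j+1}=t_j+T_j$. On $[t_j,t_{j+1}]$, use a time shift of the gain obtained for the horizon $T_j$. The resulting gain is smooth. By (3),
$$
e^{-\alpha t_{j+1}/2}\|\Phi_\delta(t_{j+1})\|\ge\tfrac12\exp\big(\tfrac\alpha2T_j-(c_0+\tfrac\alpha2)t_j\big)\to\infty .
$$
By the uniform boundedness principle, $e^{-\alpha t/2}\|x(t)\|$ is unbounded for some initial condition. This proves 1).

For real $A,B,C$, the margin $\rho_*$ is the same over both fields, because $P$ can be replaced by its real part. Applying Lemma 4 over $\mathbb R$, taking $\rho<r/2$, and using the last statement of Proposition 5 proves 3).

**Optimality.** If $a$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb F^n$, then $\mathbb Eaa^*=I$ and $\mathbb E|a_1|\to\kappa^{-1/2}$ as $n\to\infty$. Let $\beta\in(0,1)$. By the law of large numbers, applied uniformly on the unit sphere, there are $n$ and vectors $a^1,\dots,a^L\in\mathbb F^n$ of equal norm such that
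$$
Q:=\frac1L\sum_ja^j(a^j)^*\ge(1-\beta)I,\qquad \frac1L\sum_j|x^*a^j|\le(\kappa^{-1/2}+\beta)|x|\quad\text{for all }x .
$$
Take $A=-Q$ and $m=L^2$. For the channel $(j,l)$, let the column of $B$ be $a^j/L^2$ and the row of $C$ be $(a^l)^*$.

The matrices $X=I$ and $W_{(j,l)}=(a^j)^*$ satisfy $AX+BW=0$ and $|W_i|=|(CX)_i|$. At $\rho=1$, the left side of (4) summed over the columns of $(X,W,0)$ is zero. Hence $\rho_*\le1$.

On the other hand, for every gain of size $r$,
$$
\operatorname{Re}x^*(A+B\delta C)x\le\big(-(1-\beta)+r(\kappa^{-1/2}+\beta)^2\big)|x|^2 .
$$
Using $\|x\|^2$ as a Lyapunov function gives $r_*\ge(1-\beta)(\kappa^{-1/2}+\beta)^{-2}$. Letting $\beta\to0$ proves 2). ∎

## V. Realization of Certificates using Random Waves

### A. Choice of the gain

**Lemma 6.** *Let $\xi\in\mathbb F^N$ be standard Gaussian. Let $V,W$ be row vectors with $|W|\le\rho|V|$, and let $r>\kappa\rho$. There is $\hat\delta\in C_c^\infty(\mathbb F^N;\mathbb F)$ with $|\hat\delta|\le r$ such that*
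$$
\psi(\xi):=\hat\delta(\xi)V\xi-W\xi
$$
*is orthogonal to every polynomial of degree at most two in the real coordinates of $\xi$. If $\mathbb F=\mathbb C$, the vectors $V,W$ are real and $r>2\rho$, then $\hat\delta$ can be chosen real.*

*Proof.* If $V=0$, take $\hat\delta=0$. Otherwise consider the convex set
$$
\mathcal S:=\{\mathbb E[\hat\delta(\xi)(V\xi)\xi^*]:\ \hat\delta\in C_c^\infty,\ |\hat\delta|\le r\}.
$$
Its support function at a row vector $V'$ is $r\,\mathbb E|V\xi||V'\xi|$.

Write $V'\xi$ as a multiple of $V\xi$ plus an independent Gaussian. The conditional expectation of $|V'\xi|$ given $V\xi$ is then a convex function of $V\xi$ that depends only on $|V\xi|$. It is therefore nondecreasing in $|V\xi|$. Chebyshev's association inequality gives
$$
\mathbb E|V\xi||V'\xi|\ge\mathbb E|V\xi|\;\mathbb E|V'\xi|=\kappa^{-1}|V||V'| .
$$
So the closure of $\mathcal S$ contains the ball of radius $r|V|/\kappa$. A finite-dimensional convex set contains the interior of its closure, so $W\in\mathcal S$. This gives $\hat\delta$ with $\mathbb E\psi(\xi)\xi^*=0$.

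Now average $\hat\delta(\omega\xi)$ over $\omega\in\mathbb F$ with $|\omega|=1$. This preserves the last identity and gives $\psi(\omega\xi)=\omega\psi(\xi)$. Thus $\psi$ is odd, and in the complex case $\mathbb E\psi(\xi)\xi^T=0$ as well. The orthogonality follows.

For the last statement, restrict $\hat\delta$ to real values and take real parts in the definition of $\mathcal S$. For real unit vectors $V,V'$ with inner product $\beta$, the support function becomes
$$
r\,\mathbb E\big|\operatorname{Re}(V\xi\,\overline{V'\xi})\big|=\tfrac r2\,\mathbb E\big|(1+\beta)E_1-(1-\beta)E_2\big| ,
$$
where $E_1,E_2$ are independent exponential variables of mean one. This is convex and even in $\beta$, so it is at least its value $r/2$ at $\beta=0$. As before, we obtain $\operatorname{Re}\mathbb E\psi(\xi)\xi^*=0$. Averaging $\hat\delta(\xi)$ with $\hat\delta(\bar\xi)$ removes the imaginary part, and we then average over $\omega$. ∎

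We will use Mehler's formula [20]. If $\xi,\xi'$ are jointly Gaussian standard real vectors with cross-covariance $\beta I$, then
$$
\mathbb E\,\psi(\xi)\overline{\psi'(\xi')}=\sum_{j\ge0}\beta^j\langle\psi^{(j)},\psi'^{(j)}\rangle , \tag{6}
$$
where $\psi^{(j)}$ is the Hermite component of degree $j$. For the function of Lemma 6, only $j\ge3$ occurs.

Suppose instead that $\xi,\xi'\in\mathbb F^N$ are standard and jointly Gaussian (jointly circular if $\mathbb F=\mathbb C$), with cross-covariance $\beta\in\mathbb F$ times a unitary matrix. Absorbing the unitary matrix and the phase of $\beta$ into $\psi'$ gives
$$
\big|\mathbb E\,\psi(\xi)\overline{\psi(\xi')}\big|\le|\beta|^3\,\mathbb E|\psi|^2 . \tag{7}
$$

### B. Short-time dispersion

Fix a real even $\chi\in C_c^\infty(\mathbb R)$ with $(2\pi)^{-d}\int\chi(p(k))^2dk=1$. Let $\varphi_j$ be an orthonormal basis of eigenfunctions of $H$, extended by zero outside $\Omega$. For $s\in\Omega$, define two elements of $L_2(\mathbb R^d)$ by
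$$
b(s,t):=\varepsilon^{d/2}\sum_j\chi(\varepsilon^qh_j)e^{-ih_jt}\,\overline{\varphi_j(s)}\,\varphi_j ,
$$
$$
b_0(s,\tau)(y):=\varepsilon^{-d/2}(2\pi)^{-d}\int\chi(p(k))e^{-i\tau p(k)}e^{ik\cdot(y-s)/\varepsilon}\,dk .
$$
The first is a frequency-localized point source, and $b(s,t)=U(-t)b(s,0)$. The second is its free-space counterpart.

By Plancherel's theorem and van der Corput's lemma,
$$
\begin{gathered}
\|b_0(s,\tau)\|=1,\qquad \|b_0(s,0)-b_0(s',0)\|\le c|s-s'|/\varepsilon,\\
|\langle b_0(s,\tau),b_0(s',\tau')\rangle|\le c|\tau-\tau'|^{-1/q}.
\end{gathered}\tag{8}
$$
For the last bound, the inner product is an oscillatory integral with the fixed smooth amplitude $(2\pi)^{-d}\chi(p(k))^2$. Since $q\ge2$, the $q$th derivative of its phase in $k_1$ has modulus $q!\,|p(1,0,\dots,0)|\,|\tau-\tau'|$, whatever the value of $(s-s')/\varepsilon$. Van der Corput's lemma [21, Ch. VIII] bounds the integral by a constant times this modulus to the power $-1/q$.

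**Lemma 7.** *For each fixed $\tau$,*
$$
\int_\Omega\|b(s,\varepsilon^q\tau)-b_0(s,\tau)\|^2ds\to0\quad\text{as }\varepsilon\to0 .
$$

*Proof.* Let $f(h)=\chi(h)e^{-i\tau h}$. On $L_2(\mathbb R^d)$, put $F=f(\varepsilon^qH)1_\Omega$ and $F_0=f(p(-i\varepsilon\nabla))1_\Omega$. The integral in question is $\varepsilon^d\|F-F_0\|_{HS}^2$.

Take $\theta\in C_c^\infty(\mathbb R^d)$ with $\|\theta\|=1$, and define the wave packets
$$
\theta_{y,k}(s)=\varepsilon^{-d/4}\theta\big((s-y)/\sqrt\varepsilon\big)e^{ik\cdot s/\varepsilon}.
$$
By Plancherel's theorem, every Hilbert–Schmidt operator $S$ satisfies
$$
(2\pi\varepsilon)^d\|S\|_{HS}^2=\iint_{\mathbb R^{2d}}\|S\theta_{y,k}\|^2\,dy\,dk .
$$
For $S=F_0$ this quantity equals $I_f:=|\Omega|\int|f(p(k))|^2dk$. For $S=F$ it tends to $I_f$, by (1).

Fix $y\in\Omega$ and $k$. For small $\varepsilon$, the packet lies in $C_c^\infty(\Omega)$, and $\|(\varepsilon^qH-p(k))\theta_{y,k}\|=O(\sqrt\varepsilon)$. The spectral theorem then gives $\|(F-f(p(k)))\theta_{y,k}\|\to0$. The same holds for $F_0$. Therefore the nonnegative function
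$$
2\|F\theta_{y,k}\|^2+2\|F_0\theta_{y,k}\|^2-\|(F-F_0)\theta_{y,k}\|^2
$$
tends to $4|f(p(k))|^2$ on $\Omega\times\mathbb R^d$. By Fatou's lemma, its integral over $\mathbb R^{2d}$ has lower limit at least $4I_f$. The first two terms contribute exactly $4I_f$ in the limit, so the integral of the third tends to zero. ∎

### C. Suppression of the remainder

Let $\mathfrak w_1,\dots,\mathfrak w_N$ be independent standard Gaussian vectors over $\mathbb F$ in the finite-dimensional range of $\chi(\varepsilon^qH)$. When $\mathbb F=\mathbb R$, this operator is real because $\chi$ is even. Define
$$
\eta_a(\cdot,t):=\varepsilon^{d/2}U(t)\chi(\varepsilon^qH)\mathfrak w_a,\qquad \xi:=e^{Jt}\eta,\qquad \sigma(s):=\|b(s,0)\| .
$$
Then $\eta_a(s,t)=\langle\mathfrak w_a,b(s,t)\rangle$, and so
$$
\mathbb E\,\xi(s,t)\xi(s',t')^*=K(s,s',t-t')\,e^{J(t-t')},\qquad K(s,s',t):=\langle b(s',0),b(s,t)\rangle . \tag{9}
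$$
In particular $\mathbb E\xi\xi^*=\sigma^2I$, and $\sigma\to1$ in $L_2(\Omega)$ by Lemma 7. Since $K(\cdot,s',t)=\varepsilon^{d/2}U(t)\chi(\varepsilon^qH)b(s',0)$, we also have
$$
\int_\Omega|K(s,s',t)|^2ds\le c\,\varepsilon^d\sigma(s')^2 . \tag{10}
$$

**Lemma 8.** *Let $\psi$ be as in Lemma 6, and let $g:=\sigma\psi(\xi/\sigma)$, with $g=0$ where $\sigma=0$. Then*
$$
\mathbb E\Big\|\int_0^Ta(t)U(-t)g(t)\,dt\Big\|^2\to0\quad\text{as }\varepsilon\to0,
$$
*uniformly over deterministic measurable scalar functions with $|a|\le1$.*

*Proof.* Fix an integer $R\ge2$ and $\ell\in(0,1)$. The constants $c$ below do not depend on $R$, $\ell$, $\varepsilon$ or $a$. By (8), choose $M$ so that $|\langle b_0(s,\tau),b_0(s',\tau')\rangle|\le1/R$ whenever $|\tau-\tau'|\ge M$. Let
$$
\Omega_\varepsilon:=\{s\in\Omega:\ \|b(s,jM\varepsilon^q)-b_0(s,jM)\|\le1/R\ \text{ for }j=0,\dots,R\}.
$$
By Lemma 7, $|\Omega\setminus\Omega_\varepsilon|\to0$, and hence $\int_{\Omega\setminus\Omega_\varepsilon}\sigma^2\to0$. On $\Omega_\varepsilon$ we have $\frac12\le\sigma\le2$.

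**Correlations are small at most times.** For any $t$ and any $s_1,\dots,s_R\in\Omega_\varepsilon$, consider the Gram matrix of the vectors $b(s_j,t+jM\varepsilon^q)$. By unitarity, it does not depend on $t$. Its diagonal entries are at most $4$, and its other entries have modulus at most $4/R$. Its norm is thus at most $8$.

Put $\bar K(s',t):=\sup_{s\in\Omega_\varepsilon}|K(s,s',t)|$. Since the points $s_j$ are arbitrary, the bound on the Gram matrix gives
$$
\sum_{j=1}^R\bar K(s',t+jM\varepsilon^q)^2\le8\sigma(s')^2\le32,\qquad s'\in\Omega_\varepsilon .
$$
Integrate over $t\in[-T-1,T]$. Once $RM\varepsilon^q\le1$, we obtain $\int_{-T}^T\bar K(s',t)^2dt\le c/R$. Together with (10), this yields
$$
\int_{-T}^T\iint_{\Omega_\varepsilon^2}|K(s,s',t)|^4\,ds\,ds'\,dt\le c\,\varepsilon^d/R . \tag{11}
$$

**Reduction to finite rank.** Partition $\mathbb R^d$ into cubes of side $\ell\varepsilon$. Let $\Pi$ be the orthogonal projection onto functions that vanish outside $\Omega_\varepsilon$ and are constant on its intersection with each cube. Its rank is at most $c(\ell\varepsilon)^{-d}$.

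The map $(\sigma,\xi)\mapsto\sigma\psi(\xi/\sigma)$ is Lipschitz, because $\psi$ is a linear function plus a smooth function of compact support. For $s,s'\in\Omega_\varepsilon$ in the same cube, (8) therefore gives
$$
\mathbb E|g(s,t)-g(s',t)|^2\le c\|b(s,0)-b(s',0)\|^2\le c(\ell+1/R)^2 .
$$
Also $\mathbb E|g|^2\le c\sigma^2$. Hence, uniformly in $t$,
$$
\mathbb E\|g(t)-\Pi g(t)\|^2\le c(\ell+1/R)^2+o(1). \tag{12}
$$

**The finite-rank part.** Let $\Gamma_{t,t'}$ be the operator on $L_2(\Omega_\varepsilon)$ with kernel $\mathbb E\,g(s,t)\overline{g(s',t')}$. By (7), (9) and the bounds on $\sigma$, this kernel has modulus at most $c|K|^3\le c|K|^2$, where $K=K(s,s',t-t')$. Moreover,
$$
\begin{aligned}
\big|\mathbb E\langle U(-t)\Pi g(t),U(-t')\Pi g(t')\rangle\big|
&=\big|\operatorname{tr}\big(\Pi U(t'-t)\Pi\,\Gamma_{t,t'}\big)\big|\\
&\le c(\ell\varepsilon)^{-d/2}\|\Gamma_{t,t'}\|_{HS}.
\end{aligned}
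$$
By (11) and the Cauchy–Schwarz inequality, the integral of this expression over $[0,T]^2$ is at most $c\,\ell^{-d/2}R^{-1/2}$.

Combining this with (12), the upper limit of the quantity in the lemma is at most
$$
c(\ell+1/R)^2+c\,\ell^{-d/2}R^{-1/2}.
$$
Let $R\to\infty$ and then $\ell\to0$. ∎

### D. Proof of Proposition 5

Apply Lemma 6 to each pair $((CX)_i,W_i)$ to obtain $\hat\delta_i$ and $\psi_i$. Set $\delta_i=\hat\delta_i(\xi/\sigma)$ and $g_i=\sigma\psi_i(\xi/\sigma)$, both equal to zero where $\sigma=0$. Then
$$
\delta CX\xi=W\xi+g . \tag{13}
$$
By (5) and (13), the function $y:=e^{\alpha t}X\xi$ satisfies
$$
y_t=(\mathcal D+A+B\delta C)y+B_1u-e^{\alpha t}Bg .
$$
Define the corrector
$$
z(t):=U(t)\int_0^te^{(t-t')A}Be^{\alpha t'}U(-t')g(t')\,dt' .
$$
Lemma 8, applied entry by entry, gives $\sup_{t\le T}\mathbb E\|z(t)\|^2\to0$.

The difference $x-y-z$ vanishes at $t=0$ and solves the closed-loop equation with forcing $B\delta Cz$. By Gronwall's inequality,
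$$
\|x(t)-y(t)\|\le\|z(t)\|+c\int_0^T\|z(t')\|\,dt' ,
$$
where $c$ depends neither on $\varepsilon$ nor on the realization. This proves property 2). Property 1) was shown after (9), and the statement about real gains follows from Lemma 6. ∎

## VI. Other Types of Uncertainty and Performance

### A. Time-invariant nonlinearities

Let $G$ be the map $w\mapsto v$ defined by the first two equations of (2), with $u=0$ and $x(0)=0$. Following [1], the loop
$$
v=Gw+f_1,\qquad w=\Delta v+f_2
$$
is *stable* if it has unique, causal solutions and the map $(f_1,f_2)\mapsto(v,w)$ has finite $L_2$-gain. Under this definition, one fixed sector-bounded function already forces the upper bound of Theorem 3.

**Corollary 9.** *Let $\mathbb F=\mathbb R$, let $\mathcal D$ be dispersive, and let $r>\frac\pi2\rho_*$. If $(\Delta v)_i=rv_i\sin v_i$ pointwise, then the loop is not stable.*

*Proof.* Take $\delta$ and $x$ from Theorem 3, and put $v=Cx$ and $w=\delta v$. Then $v=Gw+f_0$, where $f_0=Ce^{tA}U(t)x(0)$ is square integrable. The signal $w$ is not square integrable, since otherwise $x$ would be bounded.

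For $M>0$, choose a measurable $f$ with $|f_i|\le2\pi$ and $r\sin(Mv_i+f_i)=\delta_i$. The pair $(Mv+f,Mw)$ solves the nonlinear loop with disturbances $Mf_0+f$ and $-\delta f$.

If the loop were stable, causality would give $M\|w\|_T\le c(M\|f_0\|_T+\|f\|_T)$, where $\|\cdot\|_T$ is the norm on $\Omega\times[0,T]$ and $c$ is independent of $M$ and $T$. Letting $M\to\infty$ and then $T\to\infty$ shows that $w$ is square integrable, a contradiction. ∎

### B. Time-invariant, spatially varying parameters

Dynamic multipliers such as those of [1, Lemma 10] exploit the fact that a parameter is constant in time. For Schrödinger systems on the whole space, this information has bounded value once the parameter may vary with $s$.

**Theorem 10.** *Let $\mathbb F=\mathbb C$, $d\ge2$, $A$ Hurwitz and $r>\frac4\pi\rho_*$. There are $\alpha>0$ and a smooth time-invariant gain $\delta(s)$ of size $r$ such that the operator $\mathcal A_\delta:=i\nabla^2+A+B\delta C$ on $L_2(\mathbb R^d;\mathbb C^n)$ satisfies*
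$$
\|e^{t\mathcal A_\delta}\|\ge e^{\alpha t}\quad\text{for all }t\ge0 .
$$
*The constant $4/\pi$ is optimal. If $A,B,C$ are real and $r>2\rho_*$, then $\delta$ can be chosen real.*

*Proof.* Take $X\ne0$, $W$, $J$ and $\alpha>0$ from the first step of the proof of Theorem 3, and take $\hat\delta_i,\psi_i$ from Lemma 6. Write $J=O\operatorname{diag}(i\nu_a)O^*$ with $O$ unitary.

For large $R$, let $\eta_1,\dots,\eta_N$ be independent stationary circular Gaussian fields on $\mathbb R^d$, where the spectral measure of $\eta_a$ is the uniform probability measure on the sphere $|k|^2=R^2+\nu_a$. The field $\xi:=O\eta$ is smooth and is standard Gaussian at each point. It satisfies $i\nabla^2\xi=-(iR^2I+J)\xi$.

Put $\delta_i=\hat\delta_i(\xi)$, $g_i=\psi_i(\xi)$ and $\zeta=\alpha-iR^2$. Identities (5) and (13) give $(\zeta-\mathcal A_\delta)X\xi=-Bg$.

Let $z$ be the stationary field obtained from $Bg$ by the Fourier multiplier $(\alpha+i(|k|^2-R^2)-A)^{-1}$. This multiplier has norm at most $c(1+||k|^2-R^2|)^{-1}$. Thus $z$ has two mean-square derivatives, and
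$$
(\zeta-\mathcal A_\delta)(X\xi+z)=-B\delta Cz . \tag{14}
$$

We claim that $\mathbb E|z(0)|^2\to0$ as $R\to\infty$. Let $\mu_{i,R}$ be the spectral measure of $s\mapsto g_i(s/R)$. Then
$$
\mathbb E|z(0)|^2\le c\sum_i\int\big(1+R^2\big||k|^2-1\big|\big)^{-2}\,d\mu_{i,R}(k). \tag{15}
$$
Let $\mu_0$ be the uniform probability measure on the unit sphere. The cross-covariance of $\xi(s/R)$ and $\xi(0)$ tends to $\hat\mu_0(s)I$. By (6), the covariance function of $g_i(\cdot/R)$ tends pointwise to $\sum_{j\ge3}\|\psi_i^{(j)}\|^2\hat\mu_0^{\,j}$. By Lévy's continuity theorem, $\mu_{i,R}$ converges weakly to
$$
\sum_{j\ge3}\|\psi_i^{(j)}\|^2\mu_0^{*j}.
$$
This limit gives no mass to the unit sphere. Indeed, for $d\ge2$ every nonzero translate of that sphere is $\mu_0$-null, and $\mu_0^{*(j-1)}$ has no atoms. The integrand of (15) is at most one, and it tends to zero uniformly outside each neighbourhood of the sphere. The claim follows.

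Now multiply $X\xi+z$ by $\theta(s/L)$, where $0\ne\theta\in C_c^\infty(\mathbb R^d)$. For fixed $R$, the commutator with $\nabla^2$ has relative root-mean-square size $O(1/L)$. By (14), taking first $R$ and then $L$ large and choosing a realization, we obtain for each $j$ a smooth gain $\delta^j$, a compactly supported $y_j\in H^2$ and a point $\zeta_j$ such that
$$
\operatorname{Re}\zeta_j=\alpha,\qquad \|(\zeta_j-\mathcal A_{\delta^j})y_j\|<\|y_j\|/j .
$$
Translate these pairs so that the supports of the $y_j$ lie in disjoint balls tending to infinity. Smooth cutoffs then give one gain $\delta$ of size $r$ that equals $\delta^j$ on the support of $y_j$ for every $j$.

If the growth bound of $e^{t\mathcal A_\delta}$ were less than $\alpha$, the resolvent would be uniformly bounded on $\operatorname{Re}\zeta=\alpha$. This is impossible. The spectral radius of $e^{t\mathcal A_\delta}$ is therefore at least $e^{\alpha t}$.

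The optimality example in Theorem 3 uses only skew-adjointness of $\mathcal D$, so it applies here. Real gains are obtained as in Theorem 3. ∎

### C. Robust performance

**Theorem 11.** *Let $\mathcal D$ be dispersive and $r>\kappa\rho$. Suppose that (2) is exponentially stable, uniformly over gains of size $r$. Suppose also that its worst-case $L_2$-gain $\gamma'$ from $u$ to $C_1^{\rm p}x$ over those gains is less than $\gamma$. Then the test is feasible at $(\rho,\gamma)$.*

*Proof.* Otherwise, take $X\neq0$, $W$, $Y$ and $J$ from Lemma 4, and apply Proposition 5 with $\alpha=0$. By linearity, every realization satisfies
$$
\|C_1^{\rm p}x\|_T\le\gamma'\|u\|_T+c\|x(0)\| ,
$$
with $c$ independent of $T$ and $\delta$. Taking root-mean-square values and letting $\varepsilon\to0$ gives
$$
\sqrt T\,|C_1^{\rm p}X|\le\gamma'\sqrt T\,|Y|+c|X| .
$$
Letting $T\to\infty$, we find $\gamma|Y|\le|C_1^{\rm p}X|\le\gamma'|Y|$, so $Y=0$. Proposition 5 now gives unforced solutions with $\mathbb E\|x(T)\|^2/\mathbb E\|x(0)\|^2\to1$, for every $T$. This contradicts uniform exponential stability. ∎

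## VII. Examples

*Example 1 (two states suffice to approach $\pi/2$).* Let $\mathbb F=\mathbb R$, let $\mathcal D$ be dispersive, and take $A=-I_2$ and $m\ge2$. With $\vartheta_j=\pi j/m$, let the $j$th column of $B$ be $\frac2m(\cos\vartheta_j,\sin\vartheta_j)^T$, and let the $j$th row of $C$ be $(-\sin\vartheta_j,\cos\vartheta_j)$.

The matrices $X=I$ and $W_j=(\cos\vartheta_j,\sin\vartheta_j)$ satisfy $AX+BW=0$ and $|W_j|=|(CX)_j|$. As in the proof of Theorem 3, this gives $\rho_*\le1$. For a unit vector $x$ at angle $\vartheta$ and a gain of size $r$,
$$
|x^TB\delta Cx|\le\frac rm\sum_{j=1}^m|\sin2(\vartheta-\vartheta_j)|\to\frac{2r}\pi
$$
uniformly in $\vartheta$ as $m\to\infty$. Together with Theorem 3, this gives $r_*/\rho_*\to\pi/2$.

*Example 2 (dispersion cannot be omitted).* Let $S$ be the cyclic shift on $\mathbb R^n$, $n\ge3$. Put
$$
\beta=2\sin^2(\pi/n),\qquad A=S-(1+\beta)I,\qquad B=S-I,\qquad C=I .
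$$
This is a ring of compartments with uncertain transfer rates $1+\delta_i$.

Let $x$ be an eigenvector of $S-I$ with eigenvalue $\mu=e^{2\pi i/n}-1$, and let $w=2\beta x/\mu$. Then $Ax+Bw=i(\operatorname{Im}\mu)x$ and $|w_i|=2\sin(\pi/n)|x_i|$. The complexified form (4) vanishes at $(x,w,0)$ when $\rho=2\sin(\pi/n)$. Hence
$$
\rho_*\le2\pi/n .
$$

First take $\mathcal D=a_2\partial_s^2+a_1\partial_s$ with $a_2\ge0$ and periodic boundary conditions. For real gains of size one,
$$
A+B\delta C=-(2+\beta)I+\big[(I-\delta)+S(I+\delta)\big],
$$
and the bracket is a nonnegative matrix with column sums $2$. The semigroup $e^{t\mathcal D}$ is a positive contraction, so it is also a contraction in the norm $\big\|\sum_i|x_i|\big\|$. By Gronwall's inequality, this norm decays at rate $\beta$. Therefore $r_*\ge1$ and
$$
r_*/\rho_*\ge n/(2\pi).
$$
The conservatism is thus unbounded for ODEs, for transport and for diffusion.

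Now take $\mathcal D=a_3\partial_s^3+a_1\partial_s$ with periodic boundary conditions and any $a_3\ne0$. Theorem 3 gives $r_*\le\pi^2/n$. An arbitrarily small dispersive term therefore reduces the true margin from at least one to order $1/n$.

## VIII. Conclusion

We determined the worst-case conservatism of the constant-multiplier IQC test for systems with constant coupling matrices and a common conservative dispersion. It is exactly $\pi/2$ over the reals and $4/\pi$ over the complex numbers. The same factors bound the conservatism of the robust performance test. For Schrödinger systems on $\mathbb R^d$, $d\ge2$, time-invariant gains already enforce the factor $4/\pi$.

The destabilizing gains oscillate rapidly, so the results do not cover gains with prescribed derivative bounds or equations with viscous damping. We have not determined whether the factor $2$ for real gains acting on complex signals is optimal. Systems whose components have different dispersion relations also remain to be studied.
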